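# Optimal Regret for Distance-Structured Arms on Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Paladino, Trovò, Restelli and Gatti asked how the number of edges affects learning in a unimodal bandit. They studied the question by simulation on Erdős–Rényi graphs whose expected rewards decrease with the distance from the optimal arm. We determine the optimal regret of this model as the number $K$ of arms grows, including its leading constant, outside a set of exceptional densities. The answer is not monotone in the density. With average degree $K^\alpha$, it is of order $\log K$ when $1/\alpha$ is an integer and of order $K^{1-\alpha\lfloor1/\alpha\rfloor}$ otherwise. In the first case the constant is a Gittins-type index of information per unit of regret. In the second it is an integer multiple of an explicit random-walk constant. A polynomial-time algorithm attains both. We also prove that exact Thompson Sampling loses at least a factor of order $\log K$ in the second case, and that for $\alpha\le1/2$ a learner making few neighborhood queries suffers regret nearly linear in the degree.

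## 1 Introduction

In a Unimodal Multi-Armed Bandit (UMAB), the arms are the nodes of a graph, and every suboptimal arm has a neighbor with a larger expected reward. For a fixed graph and a growing horizon $T$, the problem is well understood: the optimal regret is $\log T$ times a sum over the neighbors of the optimal arm (Combes and Proutiere 2014).

Applications to social networks call for a different limit, in which the graph itself is large. Together with their Unimodal Thompson Sampling algorithm (UTS), Paladino et al. (2017) introduced a model for this situation. The graph is drawn from $G(K,p)$, and the interest of a user decreases with her distance from the most interested one. In their simulations, the regret of UTS on large random graphs grows with $p$. At $p=1/2$, every algorithm they tested has regret roughly linear in $K$.

It is natural to conclude that edges make the problem harder, because each step of an ascent has more neighbors to examine. We show that this is a limitation of local methods. A learner that knows the graph and the form of the rewards can locate the optimal arm by triangulating from distant arms. The cost then depends on how much the distance between two random nodes varies, and this oscillates with $p$.

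Our contributions are the following:

- We design an algorithm, Bayesian Triangulation (BT), and prove a lower bound for all policies that matches its regret, including the leading constant (Theorem 1).
- We prove that Thompson Sampling with the exact posterior is suboptimal by at least a factor of order $\log K$ at generic densities (Theorem 2).
- We quantify the price of discovering the graph through a neighborhood oracle, the access model proposed in Remark 1 of Paladino et al. (Theorem 3).

## 2 Related work

Unimodal bandits on graphs were studied by Yu and Mannor (2011). Asymptotically optimal policies include OSUB (Combes and Proutiere 2014), IMED-UB (Saber, Ménard and Maillard 2021) and UTS, for which a complete analysis was given by Trinh et al. (2020). These policies guard against every unimodal instance, so on our model their asymptotic regret is at least of order $Kp\log T$. BT exploits a smaller class of instances and is not subject to that bound. Its regret is bounded in $T$, which is possible when the optimal mean is known (Bubeck, Perchet and Rigollet 2013). General tools for structured bandits (Russo and Van Roy 2016; Foster et al. 2021) apply to the model but do not identify leading constants.

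The closest results concern locating a node from *noiseless* distances. Bollobás, Mitsche and Prałat (2013) discovered that the exponent of the metric dimension of $G(K,p)$ zigzags with the density. Ódor and Thiran (2021) showed that adaptivity changes the worst-case number of queries only by a constant factor. The exponent in our theorem is theirs. What is new is the exact first-order regret with noisy rewards. At generic densities, it is smaller than those query counts by a factor of order $\log K$.

Several ideas in the proofs come from elsewhere. Our index combines the index of Gittins (1979) with capacity per unit cost (Verdú 1990). The scores of BT follow threshold decoding (Polyanskiy, Poor and Verdú 2011). The lower bound adapts high-probability soft covering (Cuff 2016). The rule for finding a single rare arm is that of Lai et al. (2011) and Chandrasekaran and Karp (2014).

## 3 Problem Formulation

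Let $G=(A,E)$ be drawn from $G(K,p)$, and put $d=Kp$ and $L=\log K$. Logarithms are natural.

**Definition 1.** Given a *profile* $f$ and an arm $s\in A$, the *distance-structured bandit* gives arm $v$ independent Bernoulli rewards with mean $\mu_v=f(\mathrm{dist}(s,v))$.

The learner knows $G$, $p$ and $f$, but not $s$. A policy $\mathfrak U$ that pulls $v_1,v_2,\dots$ has regret and Bayes regret

$$R_T(\mathfrak U,s)=\mathbb E\sum_{n=1}^T\big(f(0)-\mu_{v_n}\big),\qquad \bar R_T(\mathfrak U)=\frac1K\sum_{s\in A}R_T(\mathfrak U,s).$$

We fix $\kappa\in(0,0.1]$ and let $K\to\infty$. All other parameters may depend on $K$. "With high probability" (w.h.p.) refers to the draw of $G$. We make two assumptions.

**(A1)** We have $p\le1-\kappa$, and there is an integer $r\ge1$ such that
$$q=1-(1-p)^{d^{r-1}}\quad\text{and}\quad\eta=\min\{q,1-q\}$$
satisfy $\eta d\ge L^{24}$. With $\Lambda=\log(1/\eta)$, the limit $\beta=\lim\Lambda/L$ exists.

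**(A2)** The profile takes values in $[\kappa,1-\kappa]$, and $f(j)-f(j+1)\ge\kappa/r$ for $0\le j\le r$. It is constant from $r+1$ on.

Assumption (A1) holds for $d=K^\alpha$ with any $\alpha\in(0,1)$, and for constant $p\le1-\kappa$. It also allows $r\to\infty$. It leaves out very sparse graphs, and the windows in which some $d^j/K$ lies roughly between $\log d$ and $L^{24}$.

Lemma 3 will show that w.h.p. every node has eccentricity $r+1$, and that about a fraction $q$ of the nodes lie within distance $r$ of it. Each instance is then unimodal. The model of Paladino et al. is the case $f(j)=0.9-0.8j/(r+1)$.

Put $c=-\log(1-q)$. For large $K$,

$$d^r/K\le c\le\Lambda\le L,\qquad r\le L,\qquad K\eta^2\ge L^{24}.\tag{1}$$

For the last inequality, if $\eta=q$ then $\eta\ge p$. Otherwise either $r=1$ and $\eta\ge\kappa$, or $d^2\le KL$. It follows that $\beta\le1/2$. If $\beta>0$, then $r$ is bounded, because $d\ge1/\eta$.

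**Types.** Call $v$ *near* $x$ if $\mathrm{dist}(v,x)\le r$, and *far* otherwise. We call the near relation *rare* if $q\le1/2$, and the far relation rare if $q>1/2$. The other relation is *common*. The *type* $Z_v(x)=Z_x(v)$ is $1$ for the rare relation and $0$ for the common one.

Let $\nu(1)=\eta$ and $\nu(0)=1-\eta$. Let $m_z\in\{f(r),f(r+1)\}$ be the mean associated with type $z$, and let $g_z=f(0)-m_z\in[\kappa,1]$.

**Two constants.** Consider a single arm of random type $Z\sim\nu$ with Bernoulli$(m_Z)$ rewards. Write $P_z,E_z$ for probability and expectation given $Z=z$. After $n$ pulls, let $\pi_n$ be the posterior of $Z$, and let $\xi_n$ be the likelihood ratio of type $1$ to type $0$. Define

$$\Gamma=\sup_\tau\frac{\mathbb E\,\mathrm{KL}(\pi_\tau\,\|\,\nu)}{\mathbb E[\tau\,g_Z]},\qquad \theta=\exp\Big(-\sum_{n\ge1}\frac{1-\mathrm{TV}_n}{n}\Big).$$

The supremum is over bounded stopping times $\tau\ge1$ of the rewards. The quantity $\mathrm{TV}_n$ is the total variation distance between $\mathrm{Bin}(n,m_0)$ and $\mathrm{Bin}(n,m_1)$.

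Pinsker's inequality with $\tau=1$ bounds $\Gamma$ below, and the entropy of $\nu$ bounds it above:

$$\kappa^2\eta/r^2\le\Gamma\le\eta(1+\Lambda)/\kappa.\tag{2}$$

When $r$ is bounded, $\theta$ is bounded away from zero.

## 4 The BT algorithm

### The BT pseudo-code

BT probes random arms and gives each candidate $x$ a score that measures how well $x$ explains the probes. A candidate with a high score is pulled for as long as it looks optimal. Put
$$t=\lceil L^4/\eta\rceil,\qquad w_+=K\eta L^3.$$

**Algorithm 1 (BT).** Repeat the following phase indefinitely, discarding earlier data.

1. Set $W(x)=1$ for all $x\in A$.
2. Repeat $t$ times:
   - **Probe.** Draw $v$ uniformly from $A$ and pull it according to the rule $\tau$ below. Compute the posterior $\pi$ from the prior $\nu$ and these pulls alone.
   - **Score.** For every $x$, multiply $W(x)$ by $\pi(Z_v(x))/\nu(Z_v(x))$.
   - **Test.** For each $x$ with $W(x)>w_+$ not yet tested in this phase, pull $x$ until its new rewards satisfy $\sum_i\big(Y_i-f(0)+\frac{\kappa}{2r}\big)<-L^2$. End the phase if $t$ tests have terminated.

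If $\beta=0$, the rule $\tau$ maximizes the ratio defining $\Gamma$ among stopping times bounded by $L^4$. Dynamic programming and bisection find such a rule to the accuracy needed in polynomial time. If $\beta>0$, we use $\tau=\min\{\tau_0,\lceil L^2\rceil\}$, where
$$\tau_0=\inf\{n\ge1:\xi_n\le1\}.$$

### Analysis of BT

**Theorem 1.** *Assume (A1) and (A2). W.h.p., for all $T\ge K$,*
$$(1-o(1))V_-\le\inf_{\mathfrak U}\bar R_T(\mathfrak U)\le\max_sR_T(\mathrm{BT},s)\le(1+o(1))V_+,$$
*where*
$$V_-=V_+=\frac{\log K}{\Gamma}\qquad\text{if }\beta=0,$$
$$V_-=\big(\lceil1/\beta\rceil-1\big)\frac{g_0}{\theta\eta},\qquad V_+=\lfloor1/\beta\rfloor\frac{g_0}{\theta\eta}\qquad\text{if }\beta>0.$$

The bounds coincide unless $1/\beta$ is an integer, in which case they differ by a factor of at most two. The minimax regret also lies between them. By (2), both are $\Omega(1/\eta)$ and $O(L^3/\eta)$.

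*Proof outline.* Appendix A contains the full proof. The main difficulty is that a policy sees the whole graph and can choose arms with exceptional distance patterns. We show that, for all policies at once, the arms behave as if their types were independent until about $\log(K\eta)$ nats of information have been collected. At that point about $1/\eta$ candidates remain, and testing them directly becomes affordable.

If $\beta=0$, information arrives in small pieces and costs $1/\Gamma$ per nat. If $\beta>0$, almost all of it comes from identifying rare arms. Each such arm supplies about $\beta L$ nats and costs about $g_0/(\theta\eta)$, which explains the integer factor.

**Remark 1 (unknown profile).** The exponent does not depend on knowing $f$. Suppose only that every arm near the optimal arm $s$ beats every far arm by a known margin $\Delta$. Draw $n=\lceil3\log(2KT)/\eta\rceil$ arms and pull each $\lceil2\log(nT)/\Delta^2\rceil$ times. Commit to an $x$ for which all drawn arms near $x$ have larger empirical means than all drawn arms far from $x$.

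By Hoeffding's inequality, $s$ qualifies with probability at least $1-1/T$. For $x\ne s$, Lemma 3 shows that the arms near $s$ but far from $x$ have density at least $\eta/3$, and likewise with $s$ and $x$ exchanged. With probability at least $1-1/T$ all these sets are sampled, which excludes every $x\ne s$. The regret is $O\big(\log^2(KT)/(\eta\Delta^2)\big)$.

### Thompson Sampling and local exploration

UTS combines posterior sampling with local access to the graph. On this model each of the two has a cost. Both theorems below are proved in Appendix B.

Let TS be the policy that starts from the uniform prior on $s$ and always pulls a sample from the exact posterior.

**Theorem 2.** *Assume (A1), (A2) and $0<\beta<1/2$. W.h.p., for all $T\ge K$,*
$$\bar R_T(\mathrm{TS})=\Omega(L/\eta).$$
*This exceeds the optimal regret by at least a factor of order $\log K$.*

In the *oracle model*, the learner may pull any arm, but sees $G$ only through queries that return the neighbors of a chosen arm.

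**Theorem 3.** *Assume (A1), (A2) and $r\ge2$, and let $T\ge K$. Every policy that makes at most $\sqrt d/L^2$ queries has Bayes regret $\Omega(d/L)$, on average over $G$. Conversely, w.h.p. $r+1$ queries suffice for regret $O(dr^3\log(KT))$.*

## 5 Evaluation across Densities

We now evaluate these theorems for the profile of Paladino et al. The figures for BT are asymptotic, not simulated.

*The case $p=1/2$.* Here $r=1$, and the means are $0.9$, $0.5$ and $0.1$. The rule $\tau=1$ gives $\Gamma\ge0.1695$. For any $y\in(0,1)$, the variational bound on mutual information and Wald's identity give $\Gamma\le\max_z\mathrm{KL}(m_z,y)/g_z$, with the Bernoulli divergence. Taking $y=0.32$ yields $\Gamma\le0.174$.

The optimal regret is therefore asymptotically between $5.7\log K$ and $5.9\log K$. At $K=1000$ this leading term is about $40$. The best value reported by Paladino et al. is $3718$, for a policy that uses only unimodality.

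*The case $p=K^{\alpha-1}$.* Take $r=\lfloor1/\alpha\rfloor$. If $r\alpha=1$, then $\eta\to1/e$, and the regret is $\Theta(\log K)$ by (2). Otherwise $\beta=1-r\alpha<1/2$, $\eta\sim K^{-\beta}$ and $g_0=0.8$. In the table, $T\ge K$ is polynomial in $K$, and $\theta$ depends only on $r$.

| Degree $d$ | Optimal regret | With few queries (Theorem 3) |
|---|---|---|
| $K^{1/3}$ | $\Theta(\log K)$ | $K^{1/3+o(1)}$ |
| $K^{0.35}$ | $\sim2.4\,K^{0.3}/\theta$ | $K^{0.35+o(1)}$ |
| $K^{1/2}$ | $\Theta(\log K)$ | $K^{1/2+o(1)}$ |
| $K^{0.55}$ | $\sim1.6\,K^{0.45}/\theta$ | not covered |
| $K^{0.7}$ | $\sim2.4\,K^{0.3}/\theta$ | not covered |

Adding edges can thus take the regret from polynomial to logarithmic and back. In the last two rows $r=1$, and BT needs only the neighborhoods of the arms it probes.

*The case $p=\log K/K$.* Assumption (A1) fails, and we do not determine the constant. When the graph is connected, its degrees and diameter are $O(\log K)$ w.h.p. The ascent used in Theorem 3 then has regret polylogarithmic in $K$ and $T$.

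## 6 Conclusions and Future Work

On Erdős–Rényi graphs, the difficulty of distance-structured bandits is governed by the frequency $\eta$ of atypical distances. We obtained the optimal regret to first order and showed that neither exact posterior sampling nor local exploration attains it in general.

The constant remains open for very sparse graphs, in the windows excluded by (A1), and when $1/\beta$ is an integer. Other open questions are the optimal constant for an unknown profile and the full trade-off between regret and neighborhood queries.

## Appendix A: Proof of Theorem 1

### A.1 Distances in the graph

Write $B_j(X)$ and $S_j(X)$ for the ball and sphere of radius $j$ around a node or set $X$, with $B_{-1}=\emptyset$. To *expose* $B_j(X)$ is to reveal, by breadth-first search, all pairs with an endpoint in $B_{j-1}(X)$. This determines $B_i(v)$ for $v\in X$ and $i\le j$. The remaining pairs are still independent edges with probability $p$.

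**Lemma 1.** *W.h.p., all degrees are $(1+O(L^{-11}))d$, and for all $u\ne v$ and $j\le r-1$,*
$$|S_j(v)|=(1+O(L^{-11}))d^j,\qquad|B_{r-1}(u)\cap B_{r-1}(v)|=O(L^2d^{r-2}).\tag{3}$$

*Proof.* Each Chernoff bound below is applied with failure probability $K^{-4}$. The claim on degrees is immediate.

After exposing $B_{j-1}(v)$, the variable $|S_j(v)|$ is binomial with mean $d|S_{j-1}(v)|(1-O(d^j/K))$. Its relative deviation is $O(\sqrt{L/d^j})$. By (1), these errors sum to $O(\sqrt{L/d})$ over $1\le j\le r-1$.

For the intersection, let $I_j=B_j(u)\cap B_j(v)$ and expose $B_{j-1}(\{u,v\})$. Put $D_u=S_{j-1}(u)\setminus I_{j-1}$ and define $D_v$ likewise. These two sets are disjoint. A node of $I_j\setminus B_1(I_{j-1})$ is of one of two kinds:

- an endpoint of an edge between $D_u$ and $D_v$;
- a node outside $B_{j-1}(\{u,v\})$ that is adjacent to both sets.

All these pairs are unexposed. The number of such edges and the number of such outside nodes are binomial, with means $O(d^{2j}/K)=O(Ld^{j-1})$. Hence
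$$|I_j|\le(1+O(L^{-11}))\,d\,|I_{j-1}|+O(Ld^{j-1}).$$
Iterating from $I_0=\emptyset$, with $r\le L$, gives the claim. ∎

**Lemma 2.** *Fix $X\subseteq A$ with $|X|\le t$, and expose $U_X=B_{r-1}(X)$. Suppose (3) holds for the nodes of $X$. Then $|U_X|=O(KL^{-19})$. The vectors $Z_X(x)=(Z_v(x))_{v\in X}$ for $x\notin U_X$ are conditionally i.i.d., and*
$$\mathbb P\big(Z_X(x)=z\big)\ge\prod_{v\in X}\big(\nu(z_v)-O(L^{-10}\eta)\big).$$

*Proof.* We have $|U_X|\le2td^{r-1}\le2tKL/d$. A node $x\notin U_X$ is near $v$ exactly when it is adjacent to $S_{r-1}(v)$. This depends only on the unexposed pairs between $x$ and $S_{r-1}(X)$, so the vectors are i.i.d.

Define the private part of the sphere of $v$ by
$$F_v=S_{r-1}(v)\setminus B_{r-1}(X\setminus\{v\}).$$
By (3) and $tL^2/d=O(L^{-18})$, both $F_v$ and $S_{r-1}(v)$ have size $(1+O(L^{-11}))d^{r-1}$. For any such size $N$,
$$(1-p)^N=1-q+O(L^{-11}ce^{-c})=1-q+O(L^{-10}\eta),\tag{4}$$
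because $ce^{-c}\le L\eta$.

The pattern $z$ occurs if $x$ has a neighbor in $F_v$ for each $v$ required to be near, and no neighbor in $S_{r-1}(v)$ for each $v$ required to be far. The near conditions use disjoint sets of pairs, which are also disjoint from those used by the far conditions. The far conditions hold together with probability at least the product of their factors $(1-p)^{|S_{r-1}(v)|}$. Now apply (4). ∎

**Lemma 3.** *W.h.p., every node has eccentricity $r+1$. Moreover, for all $s\ne x$ and all types $z,z'$, the fraction of arms $v$ with $(Z_v(s),Z_v(x))=(z,z')$ is at most*
$$\nu(z)\nu(z')+O(L^{-10})\,\eta\max\{\nu(z),\nu(z')\}.$$
*Since the four fractions sum to one, each is within $O(L^{-10}\eta)$ of $\nu(z)\nu(z')$.*

*Proof.* Apply Lemma 2 to $X=\{s,x\}$. Its four lower bounds determine each probability up to $O(L^{-10}\eta)$. The sampling error is $O(\sqrt{L/K})$, and $|U_X|/K\le4c/d$. By (1), both are $O(L^{-11}\eta)$. This settles all pairs of types except $(1,1)$.

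If far is rare, no node of $U_X$ has types $(1,1)$. Any other node has them with probability at most $(1-p)^{|F_s|+|F_x|}=(1+O(L^{-10}))\eta^2$.

If near is rare, then $c\le2\eta$, so $|U_X|/K=O(L^{-24}\eta^2)$. An outside node of types $(1,1)$ is adjacent either to the intersection of the two spheres or to both of their differences. This has probability at most
$$O(pL^2d^{r-2})+(1+O(L^{-10}))\eta^2=(1+O(L^{-10}))\eta^2.$$
In both cases, Chernoff's bound with $K\eta^2\ge L^{24}$ and a union bound over $s,x$ complete the estimate.

In particular, every $s$ has far nodes, and $|S_r(s)|\ge qK/2$. After exposing $B_r(s)$, a far node has no neighbor in $S_r(s)$ with probability at most $e^{-qd/2}$. A union bound gives the eccentricities. ∎

### A.2 Reduction to independent arms

In the *independent bandit*, the arms have i.i.d. types $Z_v\sim\nu$. Pulling $v$ gives a Bernoulli$(m_{Z_v})$ reward and costs $g_{Z_v}$. For a fixed $G$, any policy can be run on this bandit. We write $\mathbb P^\circ,\mathbb E^\circ$ for the resulting law.

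Given the history, the types are independent, with posteriors $\pi_{v,n}$ after round $n$. Put
$$W_n=\prod_v\frac{\pi_{v,n}(Z_v)}{\nu(Z_v)},\qquad w_-=\frac K{tL^{12}}.$$
Then $\log w_-=(1-\beta+o(1))L$. The number of distinct rare arms pulled in $n$ rounds is stochastically dominated by $\mathrm{Bin}(n,\eta)$.

**Lemma 4.** *W.h.p., the following hold for every policy.*

*(a) For $T\ge K$,*
$$\bar R_T(\mathfrak U)\ge\mathbb E^\circ\sum_{n=1}^tg_{Z_{v_n}}\mathbf 1\{W_n\le w_-\}-o(1/\eta).$$

*(b) For uniform $s$ and every stopping time $\rho\le t$ of the history,*
$$\mathbb P(s\text{ is pulled by round }\rho)\le\mathbb P^\circ(W_\rho>w_-)+O(L^{-5}).$$

*Proof.* Fix a history $h=(v_1,y_1,\dots,v_n,y_n)$ with $n\le t$, and let $X$ be its set of arms. For $z\in\{0,1\}^X$, let $\ell_h(z)$ be the likelihood of its rewards. Put $\bar\ell_h=\mathbb E_\nu\ell_h$ and $W_h=\ell_h/\bar\ell_h$, where $\mathbb E_\nu$ refers to independent types. By Bayes' rule, $W_h(Z)=W_n$ on this history.

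For each of the two functions $\psi(z)=1$ and $\psi(z)=g_{z_{v_n}}$, define
$$\varphi(z)=\psi(z)\,W_h(z)\,\mathbf 1\Big\{W_h(z)\le w_-,\ \sum_vz_v\le L^5\Big\}.$$
Thus $0\le\varphi\le w_-$ and $\mathbb E_\nu\varphi\le1$.

Expose $U_X$ and suppose that (3) holds within $X$. By Lemma 2, a pattern with at most $L^5$ ones has probability at least
$$1-O\big(L^{-10}(L^5+t\eta)\big)=1-O(L^{-5})$$
times its probability under $\nu^{\otimes X}$. So the i.i.d. variables $\varphi(Z_X(x))$, $x\notin U_X$, have mean at least $\mathbb E_\nu\varphi-O(L^{-5})$. The multiplicative Chernoff bound for the lower tail gives

$$\frac1K\sum_{x\notin U_X}\varphi(Z_X(x))\ge\mathbb E_\nu\varphi-O(L^{-5}),\tag{5}$$

except with probability at most $\exp\big(-KL^{-10}/(4w_-)\big)=\exp(-tL^2/4)$. There are at most $2(2K)^t$ histories. Hence, using Lemma 1, w.h.p. (5) holds for all of them and for both choices of $\psi$.

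Fix such a graph, of diameter $r+1$, and fix any policy. Let $a(h)$ be the product of the policy's probabilities of choosing the arms of $h$. The history $h$ has probability $a(h)\bar\ell_h$ in the independent bandit. In the true bandit with $s=x\notin U_X$, each arm of $X$ is at distance $r$ or $r+1$ from $s$. There $h$ has probability $a(h)\bar\ell_hW_h(Z_X(x))$, and its last pull has regret $g_{Z_{v_n}(x)}$.

Multiply (5) by $a(h)\bar\ell_h$. For (a), take $\psi=g_{z_{v_n}}$, sum over histories of length $n$, and then sum over $n\le t\le T$. The total error is $O(tL^{-5})=o(1/\eta)$. For (b), take $\psi=1$ and sum over the histories at which $\rho$ stops, noting that $s\notin U_X$ implies that $s$ was not pulled. In both cases, removing the restriction $\sum_vz_v\le L^5$ costs at most $t2^{-L^5}$, by binomial domination. ∎

### A.3 The cost of finding a rare arm

Assume $\beta>0$, so that $|m_1-m_0|$ is bounded away from zero. For a random walk $(S_n)$ and $\sigma=\inf\{n\ge1:S_n\le0\}$, the Sparre Andersen–Spitzer identities (Feller 1971, XII.7) state that
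$$\mathbb E\sigma=\exp\sum_{n\ge1}\frac{\mathbb P(S_n>0)}n,\qquad\mathbb P(\sigma=\infty)=\exp\Big(-\sum_{n\ge1}\frac{\mathbb P(S_n\le0)}n\Big).$$
Apply them to $\log\xi_n$. Since $P_0(\xi_n>1)+P_1(\xi_n\le1)=1-\mathrm{TV}_n$, we obtain

$$\chi:=P_1(\tau_0=\infty)=1-E_0\xi_{\tau_0}=\theta E_0\tau_0,\tag{6}$$

where the middle equality is a change of measure.

**Lemma 5.** *As $M\to\infty$, uniformly over bounded stopping times $\tau\ge0$,*
$$P_1(\xi_\tau\ge M)\le(1+o(1))\,\theta E_0\tau.$$

*Proof.* For $y>0$, let $\sigma_y=\inf\{n\ge0:y\xi_n\le1\}$ and
$$\Phi(y)=E_0\big[y-y\xi_{\sigma_y}-\theta\sigma_y\big].$$
Split the trajectory of $\xi$ at its successive weak record minima $1=H_0\ge H_1\ge\cdots$. The piece starting at $H_j$ precedes $\sigma_y$ exactly when $yH_j>1$. By (6), it then contributes $\chi(yH_j-1)$ in conditional expectation. Therefore
$$\Phi(y)=\chi\sum_{j\ge0}E_0(yH_j-1)_+,$$
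which is nonnegative and nondecreasing.

Conditioning on the first step gives $E_0\Phi(y\xi_1)=\Phi(y)+\theta$ for $y>1$. By (6), this also holds at $y=1$. For $y<1$, monotonicity gives $E_0\Phi(y\xi_1)\le\theta$. So $\Phi(\xi_n)-\theta n$ is a $P_0$-supermartingale, and $E_0\Phi(\xi_\tau)\le\theta E_0\tau$.

Wald's identity gives $\Phi(y)\ge y-O(1+\log y)$ for $y\ge1$. The claim follows because $P_1(\xi_\tau\ge M)=E_0[\xi_\tau;\xi_\tau\ge M]$. ∎

### A.4 Lower bounds

We work in the independent bandit. Fix a small $\varepsilon>0$, and let $C_n$ be the cost of the first $n$ rounds.

**Case $\beta=0$.** Let $J_n=\sum_v\mathrm{KL}(\pi_{v,n}\|\nu)$ and $n_0=\lceil L/(\varepsilon\kappa\Gamma)\rceil$. By (2), $n_0\le t$. Let $\rho$ be the smaller of $n_0$ and the first $n$ with $J_n\ge(1-\varepsilon)L$.

Fix an arm $v$. Condition on the policy's randomness and on the types and reward sequences of all other arms. The number of pulls of $v$ by round $\rho$ is then a bounded stopping time of its own rewards. Applying the definition of $\Gamma$ and summing over $v$ gives
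$$\mathbb E^\circ J_\rho\le\Gamma\,\mathbb E^\circ C_\rho.$$
If the threshold is reached with probability at least $1-\varepsilon$, then $\mathbb E^\circ C_\rho\ge(1-\varepsilon)^2L/\Gamma$. Otherwise $\mathbb E^\circ C_\rho\ge\varepsilon\kappa n_0\ge L/\Gamma$.

It remains to handle the indicator in Lemma 4(a). Given the history, $\log W_n$ is a sum of independent terms with total mean $J_n$. The elementary inequality
$$u\log^2u\le(2+\Lambda)(u\log u-u+1),\qquad0\le u\le1/\eta,$$
bounds its conditional variance by $(2+\Lambda)J_n$. On $\{n\le\rho\}$ we have $J_n\le(1-\varepsilon)L+\Lambda$, and $\Lambda=o(L)$. Chebyshev's inequality gives $\mathbb P^\circ(n\le\rho,\ W_n>w_-)=o(1)$, uniformly in $n$ and in the policy. Thus
$$\bar R_T(\mathfrak U)\ge\mathbb E^\circ C_\rho-o(n_0)-o(1/\eta)\ge\big((1-\varepsilon)^2-o(1)\big)L/\Gamma.$$

**Case $\beta>0$.** Let $k=\lceil1/\beta\rceil-1$, so that $k\beta<1$. *Flag* an arm when its likelihood ratio first reaches $M=e^{\sqrt L}$, and call a flagged rare arm a *hit*. Let $n_0=\lceil k/(\varepsilon\kappa\theta\eta)\rceil\le t$, and let $\rho$ be the smaller of $n_0$ and the time of the $k$-th hit.

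A hit contributes at most $\Lambda$ to $\log W_n$. Any other pulled rare arm contributes at most $\sqrt L$, and a pulled common arm at most $2\eta$. With probability $1-o(1)$, at most $L^{1/4}$ rare arms are pulled by round $n_0$. In that case, for all $n<\rho$,
$$\log W_n\le(k-1)\Lambda+o(L)<\log w_-.$$
Lemma 4(a) therefore gives $\bar R_T(\mathfrak U)\ge\mathbb E^\circ C_\rho-o(1/\eta)$.

Let $\tau_v$ count the pulls of $v$ until it is flagged or round $\rho$ ends. The type of $v$ enters the definition of $\rho$ only once $v$ is flagged. So, under the same conditioning as before, $\tau_v$ is a stopping time of the rewards of $v$, and it is the same one for both types. By Lemma 5, the expected number of hits by round $\rho$ is
$$\sum_v\eta P_1(\xi_{\tau_v}\ge M)\le(1+o(1))\,\eta\theta\sum_vE_0\tau_v\le(1+o(1))\frac{\eta\theta}{g_0}\,\mathbb E^\circ C_\rho.$$
If $k$ hits occur with probability at least $1-\varepsilon$, then $\mathbb E^\circ C_\rho\ge(1-\varepsilon-o(1))V_-$. Otherwise $\mathbb E^\circ C_\rho\ge\varepsilon\kappa n_0\ge V_-$.

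Letting $\varepsilon\to0$ proves the lower bound in both cases.

### A.5 Upper bounds

Fix a graph satisfying Lemmas 1 and 3, and fix $s$. All estimates are uniform in $s$. The phases are i.i.d. It therefore suffices to show that a phase has expected regret at most $(1+o(1))V_+$, and that it never ends with probability $1-o(1)$. Generate the probes of the phase in advance, independently of its tests.

**Tests.** If $x\ne s$ has gap $g\ge\kappa/r$, its test statistic has drift at most $-g/2$. By Wald's identity, the test has expected regret at most $2(L^2+1)$. The test of $s$ has no regret. By Hoeffding's lemma and the maximal inequality, it terminates with probability at most $e^{-4\kappa L^2/r}\le K^{-4\kappa}$.

**Exceptional events.** Conditionally on the probes and on the test of $s$, a phase has expected regret $O(tL^4)=O(L^8/\eta)$. An event determined by these, of probability $O(L^{-9})$, thus contributes $o(1/\eta)$.

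This covers termination of the test of $s$. It also covers the event that some probe falls in $B_{r-1}(s)$, which has probability $O(tL/d)=O(L^{-19})$. We may therefore couple the phase with one in which every probe near $s$ has mean $f(r)$. The probes are then i.i.d., and by Lemma 3 each type $z$ has probability $(1+O(L^{-10}))\nu(z)$.

**False candidates.** Let $D(z,z')=E_z[\pi_\tau(z')/\nu(z')]$. By Bayes' rule,
$$D(z,z')=\frac{\mathbb E[\pi_\tau(z)\pi_\tau(z')]}{\nu(z)\nu(z')}\le\frac1{\max\{\nu(z),\nu(z')\}},\qquad\sum_{z,z'}\nu(z)\nu(z')D(z,z')=1.$$
By Lemma 3, each probe multiplies $W(x)$, for $x\ne s$, by an independent factor with mean at most $1+O(L^{-10}\eta)$. The maximal inequality shows that $W(x)$ exceeds $w_+$ within $t$ probes with probability at most $2/w_+$.

The expected number of false tests is thus at most $2/(\eta L^3)$. They contribute regret $o(1/\eta)$, and their number reaches $t$ with probability $o(1)$.

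It remains to bound the number and cost of the probes needed before $W(s)>w_+$. For this purpose, extend the i.i.d. sequence of probes indefinitely.

**Case $\beta=0$.** Truncating a stopping time at $L^4$ does not increase its cost. It loses at most the conditional entropy of $Z$ after $\lfloor L^4\rfloor$ pulls, which is $e^{-\Omega(L^2)}$ by the Hoeffding and Fano inequalities. By (2), the rule used by BT therefore has ratio $(1-o(1))\Gamma$. Write $I=\mathbb E\,\mathrm{KL}(\pi_\tau\|\nu)$ for its information, so that $I\ge\kappa\Gamma/2$.

The increments of $\log W(s)$ are at most $\Lambda$. Their conditional mean given either type is a relative entropy and hence nonnegative. The small relative error in the type probabilities thus leaves their mean at $(1+o(1))I$.

By Wald's identity, the expected number of probes needed is at most
$$(1+o(1))\frac{\log w_++\Lambda}{I}=(1+o(1))\frac LI=o(t).$$
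Their expected regret is at most $(1+o(1))\,L\,\mathbb E[\tau g_Z]/I=(1+o(1))L/\Gamma$.

**Case $\beta>0$.** Let $k=\lfloor1/\beta\rfloor$, so that $k\beta>1-\beta$. Call a probe *successful* if it is rare and ends with $\xi_\tau\ge1/\eta$. By (6) and the law of large numbers, a rare probe is successful with probability $\chi+o(1)$. The factor by which a probe multiplies $W(s)$ is:

- at least $1/(2\eta)$ for a successful probe;
- at least $\kappa$ for any other rare probe;
- at least $1$ for a common probe that ends with $\xi_\tau\le1$.

A common probe ends otherwise with probability $e^{-\Omega(L^2)}$. Since $k\Lambda-\log w_+=\Omega(L)$, the $k$-th success takes $W(s)$ above $w_+$, unless such a common probe or $\Omega(L)$ rare probes precede it. These events have probability $e^{-\Omega(L)}$ and can be added to the exceptional ones.

The $k$-th success takes $(1+o(1))k/(\eta\chi)=o(t)$ probes in expectation. Each probe has expected regret at most $g_0E_0\tau_0+O(\eta L^2)$. By Wald's identity and (6), the total is at most $(1+o(1))kg_0/(\theta\eta)$.

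In both cases, Markov's inequality shows that $s$ is tested during the phase with probability $1-o(1)$. Its test then continues forever with probability $1-o(1)$. This proves Theorem 1. ∎

## Appendix B: Proofs of Theorems 2 and 3

### Proof of Theorem 2

Let $n=\lfloor\varepsilon L/\eta\rfloor$ for a small constant $\varepsilon$. Call a round a *repeat* if its arm has been pulled before. Let $\rho$ be the smaller of $n$ and the time of the $\lceil n/L^3\rceil$-th repeat.

First run TS on the independent bandit. With probability at least $1-2^{-6\varepsilon L}$, it pulls at most $6\varepsilon L$ rare arms. When an arm is chosen for its second pull, its probability of being rare is at most $\eta/\kappa$, even given the types of all other arms. Hence two or more rare arms are repeated by round $\rho$ with probability $O((n\eta/L^3)^2)=O(L^{-4})$.

A rare arm pulled only once contributes at most $\log(1/\kappa)$ to $\log W_\rho$. Outside the two events above,
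$$\log W_\rho\le\Lambda+6\varepsilon L\log(1/\kappa)+2\varepsilon L<\log w_-,$$
provided $\varepsilon$ is small, because $\beta<1-\beta$. By Lemma 4(b), in the true bandit $s$ is pulled by round $\rho$ with probability $O(L^{-4})$.

In the true bandit, the arm chosen by TS and the arm $s$ have the same conditional law given the history. For each round $i$, therefore,
$$\mathbb P(i\le\rho,\ \text{round }i\text{ is a repeat})=\mathbb P(i\le\rho,\ s\text{ was pulled before round }i)=O(L^{-4}).$$
Summing over $i$ and applying Markov's inequality gives $\mathbb P(\rho<n)=O(1/L)$. So with probability $1-o(1)$, none of the first $n$ pulls is optimal. Each costs at least $\kappa/r$, and $r$ is bounded. ∎

### Proof of Theorem 3

Let $s$ be uniform, $B=B_{r-1}(s)$ and $Q=\sqrt d/L^2$. Since $r\ge2$, we have $d^2\le KL$. Lemma 1 and Chernoff's bound show that, for a constant $C\ge1$, the following hold with probability $1-o(1)$:

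- all degrees lie in $[d/2,2d]$, and any two nodes have at most $CL$ common neighbors;
- $|B|\le2KL/d$ and $|S_{r-1}(s)|\ge d/2$;
- every node outside $B$ has at most $CL$ neighbors in $B$.

Call this event $\mathcal G$. It is invariant under relabeling the nodes.

Say that an arm is *touched* when it is pulled or queried. Tell the learner whether each touched arm is near $s$, and stop when an arm of $B$ is touched. We may assume that no arm is queried twice. Consider the first $n=\lfloor d/(20CL)\rfloor$ pulls.

First, it is unlikely that a node of $B$ appears in two of the returned lists. Condition on the exposure of $B$ and on the history before a query to $v\notin B$. The edges from $v$ to $S_{r-1}(s)$ are independent, except that we may know whether at least one is present. Each is therefore present with probability at most
$$\frac p{1-(1-p)^{|S_{r-1}(s)|}}\le p+\frac1{|S_{r-1}(s)|}.$$
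On $\mathcal G$ this is $O(L/d)$, and the earlier lists contain at most $CLQ$ nodes of $B$. The total probability of such a repetition is $O(Q^2L^2/d)+o(1)=o(1)$.

Next, consider touching a new arm that has appeared in at most one list. Group the untouched arms according to the lists in which they have appeared. Given the learner's history, the law of $(G,s)$ is invariant under permutations within each group. On $\mathcal G$:

- the group of arms appearing only in a given list has size at least $d/2-CLQ-n-Q\ge d/4$, and contains at most $CL$ nodes of $B$;
- the group of arms appearing in no list has size at least $K-2dQ-n-Q\ge K/2$, and contains at most $2KL/d$ nodes of $B$.

The probability that $\mathcal G$ holds and the new arm lies in $B$ is therefore at most $4CL/d$. There are at most $n+Q\le2n$ touches. Hence, with probability at least $1/2$, all $n$ pulls avoid $B$. Each of them costs at least $\kappa$, which proves the lower bound.

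For the upper bound, start at any arm. Query its neighborhood, pull the arm and each neighbor $O(r^2\log(KT))$ times, and move to the empirically best of them. By (A2) and Hoeffding's inequality, with probability at least $1-1/T$ each of $r+1$ such steps decreases the distance to $s$ or stays at $s$. Committing to the final arm gives regret $O(dr^3\log(KT))$. ∎
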